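\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}
\def\LL{\mathbb{L}}\def\TT{\mathbb{T}}
\def\sD{\mathscr{D}}\def\sP{\mathscr{P}}\def\sC{\mathscr{C}}
\def\sA{\mathscr{A}}\def\sM{\mathscr{M}}\def\sG{\mathscr{G}}
\def\sI{\mathscr{I}}\def\sJ{\mathscr{J}}\def\sU{\mathscr{U}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}\def\bX{\mathbf{X}}
\def\1{\mathbf{1}}\def\la{\langle}\def\ra{\rangle}
\def\e{\varepsilon}\def\f{\varphi}
\def\hG{\widehat{\mathscr{G}}}\def\hGa{\widehat{\Gamma}}

\begin{document}

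\title{\bf Limit Order Books with Sold-out Sellers -- A Discontinuous Mean-field HJB Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mean-field control problem of Ma and Noh for the sell side of a limit order book, in which the sellers share one quote and their liquidity follows a reflected equation with state-dependent jump intensity. We allow the drift, the intensity and the reward to depend on the proportion of sellers who are sold out. The Hamiltonian may then be discontinuous on a dense subset of the Wasserstein space. The law of the liquidity is taken conditionally on the price and the quotes; an example shows that with the unconditional law the value function need not be a viscosity solution.

Under boundedness and Lipschitz assumptions, with finite jump activity and any positive discount rate, we prove a comparison principle for bounded semicontinuous sub- and supersolutions of the Hamilton-Jacobi-Bellman (HJB) equation, and show that the value function is its unique bounded viscosity solution. This is done in two cases: when the coefficients ignore sold-out sellers, as in the original model, and when the drift at zero liquidity has a strict constant sign. The interaction need not be small. If the drift at zero depends on the quote only, the sign condition is also necessary for comparison to hold for all rewards.
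\end{abstract}

\noindent{\bf Keywords.} Limit order book, Bertrand competition, reflected mean-field SDEs with jumps, discontinuous Hamiltonian, comparison principle, viscosity solution.

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 49L25, 49N80, 60H30, 93E20.

\section{Introduction}

The orders that reach a limit order book (LOB) depend on the state of its queues, and in particular on whether a queue is empty (see, e.g., \cite{CST,HLR}). In the equilibrium approach of Ma, Wang and Zhang \cite{MWZ}, the frontier and the shape of the book are both derived from one utility function. Ma and Noh \cite{MN} proposed to obtain this function from a Bertrand competition among many sellers. They arrived at a control problem for a representative seller, whose liquidity solves a reflected mean-field stochastic differential equation (SDE) with jumps. Their main result \cite[Theorem 6.1]{MN} states that the value function $v(x,q,\mu)$ is a viscosity solution of a Hamilton-Jacobi-Bellman (HJB) equation. Here $x$ is the mid price, $q$ is the liquidity of the seller, and $\mu$ is the law of the liquidity. They assume Lipschitz coefficients, a large discount rate, and convexity of the payoff in $q$. Uniqueness is not addressed, so the equation is not known to determine the book.

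In this paper we strengthen that result in two respects. First, we prove a comparison principle, and hence uniqueness, for every positive discount rate and without convexity. Second, we restore a feature of Bertrand competition that is present in the static game of \cite[\S3]{MN} but not in their dynamic model: the demand met by a seller depends on how many competitors are still active. In the mean-field limit this is a dependence on $\mu(\{0\})$, the proportion of {\it sold-out} sellers, as in the games of Chan and Sircar \cite{CS}. This quantity is discontinuous at every measure that charges the origin, and such measures are dense. We show that the problem is nevertheless well-posed, with a continuous value function, if the drift at $q=0$ is always strictly negative or always strictly positive. The drift and the intensity may be arbitrary bounded Lipschitz functions of $\mu(\{0\})$, while the order sizes must not depend on it. Neither this restriction nor the sign condition can be dropped. For the coefficients of \cite{MN} no sign condition is needed.

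Two points in the formulation of \cite{MN} need to be amended. Their HJB operator freezes the price and the quote when it moves $\mu$, which amounts to taking $\mu_t$ to be the law of the liquidity {\it given} the paths of the price and the quote. We adopt this reading, because Example \ref{eg:uncond} shows that \cite[Theorem 6.1]{MN} fails with the unconditional law. Moreover, we do not impose $v=\partial_qv=0$ at $q=0$; the reflection will be part of the operator. As in \cite{MN}, all sellers use the same quote.

Comparison principles on spaces of measures have been studied intensively. Burzoni, Ignazio, Reppen and Soner \cite{BIRS} treat jump-diffusions whose coefficients do not depend on the individual state. For later results without boundary we refer to \cite{BEHZ,BL,DJS,SY}. The closest result with reflection that we know is due to Shao \cite{Shao}. It concerns nondegenerate diffusions in a bounded domain, and uniqueness is proved there for a drift that is independent of the state and depends on the law through moments. Lu and Wang \cite{LW} combine reflection with jumps and prove that optimal controls exist. In these works the coefficients are continuous in the measure. In problems with branching or stopping \cite{CJS,EHLT} the state is a finite measure, and the surviving mass is a continuous function of it. An uncontrolled system interacting through its reflection is studied in \cite{CDG}. We know of no earlier comparison principle for reflected mean-field dynamics with jumps, nor of one in which the coefficients depend on the mass at the reflecting boundary.

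Our proof doubles the variables, but the penalization is not explicit. It is a Lyapunov function for two coupled copies of the state, and its existence is deduced from the uniqueness of the liquidity dynamics. Several known ideas enter here. The link between uniqueness and Lyapunov functions is due to Okamura \cite{Oka}, and uniqueness under relaxed controls was used in differential games by Kryazhimskii \cite{Kry}. The interpretation of doubling as a coupling is developed in \cite{DFKN}. The duality with occupation measures follows Fleming and Vermes \cite{FV}, and the passage from a measure to a process adapts the proof of Echeverr\'ia's theorem in \cite[Theorem 4.9.17]{EK} (see also \cite{Sto}). That transversality can compensate for a discontinuity is familiar from ordinary differential equations \cite{Bre}.

The rest of the paper proceeds as follows. Notation and tools are collected in \S2. In \S3 we introduce the liquidity dynamics and prove their well-posedness. The HJB equation is derived in \S4, and the comparison principle is proved in \S5. The main result, Theorem \ref{main}, is in \S6. In \S7 we give the counterexamples mentioned above.

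\section{Preliminaries}

Let $\nu$ be a finite measure on a measurable space $A$, let $\bar\lambda>0$, and put $\Lambda:=\bar\lambda\nu(A)$. We work with a Brownian motion $W$ and an independent Poisson random measure $\mathcal N$ on $\R_+\times A\times[0,\bar\lambda]$ with intensity $dt\,\nu(dz)\,dr$. Their augmented filtration is $\mathbb F$. The points of $\mathcal N$ are called {\it arrivals}; they occur at rate $\Lambda$. The letter $C$ denotes a constant that may change between formulas.

Let $\sP_2$ be the set of probability measures on $\R_+=[0,\infty)$ with finite second moment, and write $\la f,\mu\ra=\int f(y)\mu(dy)$. The state space is
$$\sD:=\R\times\R_+\times\sP_2,\qquad \bx=(x,q,\mu).$$
Topological terms refer to the Wasserstein metric $W_2$ on $\sP_2$, unless they carry the prefix ``$W_1$''. Recall that $\mu\mapsto\la y^2,\mu\ra$ has $W_1$-compact sublevel sets, and that $\mu\mapsto\mu(\{0\})$ is $W_1$-upper semicontinuous. We use the abbreviations usc and lsc, and denote the usc and lsc envelopes of $u$ by $u^*$ and $u_*$.

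Let $\sC$ be the set of $f\in C^1(\R_+)$ with $\|f\|_{\sC}:=\sup_y|f'(y)|/(1+y)<\infty$. A {\it test function} is a function
\begin{equation}\label{test}
\f=\Phi\circ\zeta,\qquad \zeta(\bx)=(x,q,\la f_1,\mu\ra,\dots,\la f_n,\mu\ra),
\end{equation}
where $f_i\in\sC$, and $\Phi\in C^2(\R^{n+2})$ has bounded first and second derivatives. We call $\zeta$ {\it tame} if all $f_i\in C^1_b$, and $\f$ tame if in addition $\Phi$ is bounded. Tame test functions on $\sD^2$ are those of the form $\Phi(\zeta(\bx),\zeta(\bx'))$ with $\zeta$ tame and $\Phi\in C^2_b$. We set
$$f_{\f,\bx}:=\sum_i\partial_{i+2}\Phi(\zeta(\bx))f_i .$$
The derivative of $\f$ in the direction $\delta_y-\mu$ is $f_{\f,\bx}(y)-\la f_{\f,\bx},\mu\ra$. Hence $\f$ determines $f_{\f,\bx}$ up to a constant, and $f_{\f,\bx}'$ is the Lions derivative $\partial_\mu\f(\bx,\cdot)$.

We shall use the following classical results.

\smallskip
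{\bf (T1)} \cite[Theorem 8.2.1]{AGS} If a weakly continuous curve of probability measures on $\R^d$ solves the continuity equation for a bounded Borel vector field, then it is the flow of marginals of a probability measure carried by the integral curves of that field.

\smallskip
{\bf (T2)} \cite[Theorem 8]{Str} Let $m,m'$ be probability measures on $\R^d$ with finite first moments, such that $\int\Phi\,dm\le\int\Phi\,dm'$ for all convex $\Phi$. Then there are random vectors $V\sim m$ and $V'\sim m'$ with $\E[V'|V]=V$. By approximation, it suffices to consider smooth convex $\Phi$ with bounded first and second derivatives.

\smallskip
{\bf (T3)} \cite[Theorem 3.1]{Jak} A sequence of c\`adl\`ag processes in a metric space is tight if it satisfies the compact containment condition and its image under $\psi$ is tight for each $\psi$ in a family of continuous real functions that separates points and is closed under addition.

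\smallskip
{\bf (T4)} \cite[Theorem 3.2]{CIL} Let $V,V'$ be usc on $\R^d$, let $\Phi\in C^2(\R^{2d})$, and let $V(\xi)+V'(\xi')-\Phi(\xi,\xi')$ be maximal at $(\xi,\xi')$. For every $\eta>0$ there are symmetric matrices $N,N'$ such that $(D_\xi\Phi,N)\in\bar J^{2,+}V(\xi)$, $(D_{\xi'}\Phi,N')\in\bar J^{2,+}V'(\xi')$ and ${\rm diag}(N,N')\le D^2\Phi+\eta I$. Here $\bar J^{2,+}$ is the closure of the second order superjet $J^{2,+}$.

\smallskip
Since $\sD$ is not locally compact, we also need a variational principle. Its proof follows the scheme of Borwein and Preiss \cite{BP}.

\begin{lem}\label{var}
Let $F:\sD\to\R$ be usc, with $F(\bx)\le C-\e(|x|+q+\la y^2,\mu\ra)$ for some $\e>0$. For every $\eta>0$ there is $\vartheta\in\sC$ such that $0\le\vartheta(y)\le\eta y^2$, $\|\vartheta\|_\sC\le2\eta$, and $F(\bx)-\la\vartheta,\mu\ra$ attains its maximum.
\end{lem}

\begin{proof}
Put $F_0=F$ and write $s_j=\sup F_j$. Given $F_{j-1}$, choose $\bx_j$ with $F_{j-1}(\bx_j)>s_{j-1}-4^{-j}$. Then choose $R_j>0$ so large that, with $g_j(y)=((y-R_j)^+)^2$, the function $F_j:=F_{j-1}-\eta2^{-j}\la g_j,\mu\ra$ still satisfies $F_j(\bx_j)>s_{j-1}-4^{-j}$. The numbers $s_j$ decrease to a limit $s$, and $s\ge s_{j-1}-2\cdot4^{-j}$. For $k\ge j$,
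$$s-4^{-k}\le F_k(\bx_k)\le F_j(\bx_k)\le s_{j-1}-\eta2^{-j}\la g_j,\mu_k\ra .$$
Thus $\la g_j,\mu_k\ra\le3\cdot2^{-j}/\eta$, so the second moments of $(\mu_k)$ are uniformly integrable. Also $(x_k,q_k)$ is bounded. Hence $(\bx_k)$ has a limit point $\bx$ in $\sD$, and $F_j(\bx)\ge s$ for all $j$. With $\vartheta:=\eta\sum_j2^{-j}g_j$, the function $F-\la\vartheta,\cdot\ra=\inf_jF_j$ is at most $s$ everywhere and equals $s$ at $\bx$.
\end{proof}

\section{Mean-field liquidity dynamics with sold-out sellers}

\subsection{Description of the model}

Quotes take values in a compact metric space $\LL$. The coefficients are functions of $\bx\in\sD$ and of
$$\theta=(\iota,p,l)\in\TT:=\{0,1\}\times[0,1]\times\LL .$$
Here $\iota$ indicates that the seller is sold out, $p$ is the proportion of sold-out sellers, and $l$ is the quote. Writing $\bX_t=(X_t,Q_t,\mu_t)$ and $\theta_t=(\1_{\{Q_{t-}=0\}},\mu_t(\{0\}),l_t)$, the mid price and the liquidity satisfy
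\begin{align}
dX_t&=b(X_t)dt+\sigma(X_t)dW_t,\label{X}\\
dQ_t&=\alpha(\bX_t,\theta_t)dt+\int h(\bX_{t-},\theta_t,z)\1_{\{r\le\lambda(\bX_{t-},\theta_t,z)\}}\,\mathcal N(dt\,dz\,dr)+dK_t.\label{Q}
\end{align}
An arrival is {\it accepted} if $r\le\lambda$. The size $h$ is positive for a sell order and negative for a buy order or a cancellation. The nondecreasing process $K$ reflects $Q$ at zero. Thus an accepted arrival moves $Q$ to $(Q+h)^+$, and between arrivals
\begin{equation}\label{ode}
\dot Q_t=\alpha+\1_{\{Q_t=0\}}\alpha^-\quad\text{a.e.},\qquad\alpha^-:=\max(-\alpha,0).
\end{equation}

To define $\mu_t$, fix a continuous path $(x_t)$, a Borel path $(l_t)$ and $\mu\in\sP_2$. On an auxiliary probability space with its own copy of $\mathcal N$, consider the mean-field SDE
\begin{equation}\label{MV}
Y\text{ solves (\ref{Q}) with }X_t=x_t\text{ and }\mu_t=\P_{Y_t};\qquad Y_0\sim\mu\text{ is independent of }\mathcal N.
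\end{equation}
In (\ref{Q}), $\mu_t$ is the law given by (\ref{MV}), evaluated at the realized paths of $X$ and $l$.

\begin{assum}\label{A1}
{\rm(i)} The functions $b,\sigma$ are bounded and Lipschitz, and the discount rate $\rho$ is positive.

{\rm(ii)} The drift $\alpha$ and the reward $L$ are bounded and $W_1$-continuous on $\sD\times\TT$. The functions $\lambda,h$ are jointly measurable, and $W_1$-continuous as maps $\sD\times\TT\to L^2(\nu)$. Moreover $0\le\lambda\le\bar\lambda$, and $|h|\le\bar h(z)$ for some $\bar h\in L^2(\nu)$.

{\rm(iii)} The maps $\alpha,\lambda,h$ (the last two with values in $L^2(\nu)$) are Lipschitz in $(q,\mu,p)$ for the distance $|q-q'|+W_1(\mu,\mu')+|p-p'|$, uniformly in $(x,\iota,l)$. Furthermore, $\alpha$ does not depend on $\iota$, and $h$ does not depend on $p$.
\end{assum}

We write $\alpha_0$ for the value of $\alpha$ at $q=0$.

\begin{assum}\label{A2}
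One of the following holds:

{\rm(A)} $\alpha,\lambda,h,L$ do not depend on $(\iota,p)$;

{\rm(B)} $\alpha_0<0$ everywhere, or $\alpha_0>0$ everywhere.
\end{assum}

\begin{rem}\label{rem:MN}
(i) Case (A) contains the coefficients of \cite{MN}, with their drift $a$ bounded and Lipschitz and with square integrable buy orders, as their $L^2$ theory requires. Let $A$ be the disjoint union of their two mark spaces, and $\nu=\nu^s+\nu^b$. Put $\lambda=1$ and $h=-z$ on the buy marks, and $\alpha=a-\lambda\int h\,d\nu^s+\int z\,d\nu^b$.

Their quotes range over $\R_+$. Identify $l$ with the triple of functions $(\alpha,h,L)(\cdot,l)$, and let $\LL$ be the closure of these triples for pointwise convergence on $\sD$. They are bounded and equi-Lipschitz. Since $h$ is monotone in $l$, its values at each $\bx$ are relatively compact in $L^2(\nu)$. So $\LL$ is compact and metrizable, and Assumption \ref{A1} holds. Passing to the closure changes neither the Hamiltonian nor, by Theorem \ref{main}-(ii), the value function.

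(ii) A typical example of (B) is $\alpha=-d(x,l)/(1-kp)$ with $d>0$ and $0\le k<1$. It describes a stream of small buy orders, in which a fraction $k$ of the orders that meet a sold-out seller is sent on to a randomly chosen seller. The dependence of $\lambda$ and $h$ on $\iota$ allows sold-out sellers to restock in their own way.
\end{rem}

For $f\in\sC$ we define, with the coefficients evaluated at $(\bx,\theta)$,
\begin{align*}
\gamma f(\bx,\theta)&:=\int_A\big[\lambda f((q+h)^+)+(\bar\lambda-\lambda)f(q)\big]\nu(dz),\\
\sA f(\bx,\theta)&:=(\alpha+\iota\alpha^-)f'(q)+\gamma f(\bx,\theta)-\Lambda f(q),
\end{align*}
so that $\gamma$ is a positive kernel of total mass $\Lambda$. We also set
$$\sM f(x,\mu,p,l):=\int\sA f(x,y,\mu,0,p,l)\,(\mu-p\delta_0)(dy)+p\,\sA f(x,0,\mu,1,p,l).$$
The function $\sA f$ is $W_1$-continuous and bounded by $C\|f\|_\sC(1+q)$. Hence $\sM f$ is $W_1$-continuous, and
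\begin{equation}\label{Mbound}
|\sM f|\le C\|f\|_\sC(1+\la y,\mu\ra).
\end{equation}
It is bounded if $f\in C^1_b$. By It\^o's formula, the law of a solution of (\ref{MV}) satisfies
\begin{equation}\label{forward}
\tfrac{d}{dt}\la f,\mu_t\ra=\sM f(x_t,\mu_t,\mu_t(\{0\}),l_t),\qquad f\in\sC .
\end{equation}
Such equations are always understood in integrated form.

\subsection{Well-posedness of the mean-field SDE}

When solutions of (\ref{forward}) converge, mass lying just above zero may reach zero in the limit without having been counted as sold out. This suggests the following notion.

\begin{defn}\label{def:flow}
Let $(x_t)$ be a locally bounded Borel path and $(\kappa_t)$ a Borel family of probability measures on $\TT$. A $W_1$-continuous path $(\mu_t)$ with locally bounded second moments is a {\rm relaxed flow} if, for a.e.\ $t$, we have $p\le p_t:=\mu_t(\{0\})$ $\kappa_t$-a.s., and if
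\begin{equation}\label{relaxed}
\tfrac{d}{dt}\la f,\mu_t\ra=\int\sM f(x_t,\mu_t,p,l)\,\kappa_t(d\theta),\qquad f\in C^1_c(\R_+).
\end{equation}
\end{defn}

Functions in $C^1_c(\R_+)$ need not vanish at $0$. We denote the $\LL$-marginal of $\kappa_t$ by $\bar\kappa_t$.

\begin{thm}\label{state}
Let Assumptions \ref{A1} and \ref{A2} hold.

{\rm(i)} A relaxed flow is determined by $\mu_0$, $(x_t)$ and $(\bar\kappa_t)$. In case {\rm(B)}, $p=p_t$ holds $\kappa_t$-a.s.\ for a.e.\ $t$.

{\rm(ii)} Equation (\ref{MV}) has a pathwise unique solution. Its law at time $t$ is a Borel function of $\mu$ and of the paths $(x_s),(l_s)$ up to time $t$.
\end{thm}

\begin{proof}
{\it Step 1: the balance at the boundary.} Fix $f\in C^1_c(\R_+)$ with $f'(0)=1$, and apply (\ref{relaxed}) to $\delta f(\cdot/\delta)$. As $\delta\to0$ these functions tend to $0$ uniformly, and their derivatives tend boundedly to $\1_{\{0\}}$. Therefore
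\begin{equation}\label{balance}
\int(p_t\alpha_0+p\,\alpha_0^-)\,d\kappa_t=0\qquad\text{for a.e. }t.
\end{equation}
If $\alpha_0<0$, the integrand is $(p_t-p)\alpha_0\le0$, so $p=p_t$. If $\alpha_0>0$, then $p_t=0$, and again $p=p_t$. This proves the second claim of (i).

In both cases (A) and (B) we may thus replace $p$ by $p_t$ inside the coefficients. Put
$$\alpha^t(y)=\int\alpha(x_t,y,\mu_t,p_t,l)\bar\kappa_t(dl),\qquad
\gamma^tf(y)=\int\gamma f(x_t,y,\mu_t,\1_{\{y=0\}},p_t,l)\bar\kappa_t(dl),$$
and $\tilde\alpha^t=\alpha^t+\1_{\{0\}}(\alpha^t)^-$. By (\ref{balance}), the nonnegative number $\int p\alpha_0^-d\kappa_t$ equals $-p_t\alpha^t(0)$, hence it equals $p_t\alpha^t(0)^-$. Consequently $m_t=\mu_t$ solves the linear equation
\begin{equation}\label{linear}
\tfrac{d}{dt}\la f,m_t\ra=\la\tilde\alpha^tf'+\gamma^tf-\Lambda f,m_t\ra,\qquad m_0=\mu_0 .
\end{equation}

{\it Step 2: a probabilistic representation.} The field $\tilde\alpha^t$ is one-sided Lipschitz on $\R_+$. So the equation $\dot y=\tilde\alpha^t(y)$ has a unique forward flow $\phi_{s,t}$ in $\R_+$, namely the reflected flow of $\alpha^t$. Let $(m_t)$ be any weakly continuous probability solution of (\ref{linear}). For $t\le T$, the measures
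$$e^{\Lambda t}m_t\otimes\delta_0+\int_t^Te^{\Lambda s}(m_s\gamma^s)\otimes\delta_{s-t}\,ds$$
on $\{(y,\tau)\in\R_+^2\}$ have constant mass. By (\ref{linear}) they solve the continuity equation for the field $(\tilde\alpha^t(y)\1_{\{\tau=0\}},-\1_{\{\tau>0\}})$. An integral curve in $\R^2_+$ starting at $(y,\tau)$ keeps $y$ fixed until time $\tau$, and then follows $\phi_{\tau,\cdot}$. Applying (T1) and restricting to $\{\tau=0\}$, we get
$$e^{\Lambda t}m_t=\mu_0\circ\phi_{0,t}^{-1}+\int_0^te^{\Lambda s}(m_s\gamma^s)\circ\phi_{s,t}^{-1}\,ds .$$
Gronwall's inequality in total variation shows that (\ref{linear}) has only one solution.

Now attach to each arrival at time $t$ an independent quote with law $\bar\kappa_t$. Let $Y$ start with law $\mu_0$, follow $\phi$ between arrivals, and jump as in (\ref{Q}) with that quote and with the given $x_t,\mu_t,p_t$. Its law solves (\ref{linear}), so $Y_t\sim\mu_t$.

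{\it Step 3: uniqueness.} Let $(\mu_t),(\mu'_t)$ be relaxed flows with the same data. Construct $Y,Y'$ from the same initial value, arrivals and quotes. For $t\le1$ put
$$\Delta_t=|Y_t-Y'_t|,\qquad j_t=|\1_{\{Y_t=0\}}-\1_{\{Y'_t=0\}}|,\qquad g_t=\E[\Delta_t+j_t],\qquad G_t=\int_0^tg_sds.$$
Then $W_1(\mu_t,\mu_t')\le\E\Delta_t$ and $|p_t-p'_t|\le\E j_t$. Reflection does not increase $\Delta$, so between arrivals
\begin{equation}\label{gap}
\dot\Delta_s\le C(\Delta_s+g_s).
\end{equation}
Call an arrival at time $T$ {\it bad} if $j_{T-}=1$, or if exactly one of $Y,Y'$ accepts it. Call it {\it good} otherwise. A bad arrival increases $\Delta$ by at most $2\bar h(z)$, and a good one by at most $|h-h'|$, the difference of the two order sizes. The compensation formula and Assumption \ref{A1}-(iii) give
\begin{equation}\label{badgood}
\E\sum_{T\le t\text{ bad}}(1+\bar h(z))\le CG_t,\qquad
\E\sum_{T\le t\text{ good}}(\Delta_{T-}+|h-h'|)\le C\int_0^t\E\Delta_s\,ds .
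\end{equation}
The second bound uses that $h$ does not depend on $p$. It follows that
\begin{equation}\label{DG}
\E\Delta_t\le CG_t .
\end{equation}
In case (A) the same estimates hold with $j$ replaced by $0$ throughout. If $\alpha_0>0$, then $\E j_t\le p_t+p_t'=0$ for a.e.\ $t$. In both situations Gronwall's inequality gives $\mu_t=\mu'_t$ on $[0,1]$.

Suppose now that $\alpha_0<0$. By compactness there is $c>0$ such that both drifts are at most $-c$ for $y\le c$ and $s\le1$. In particular, zero is absorbing between arrivals. Divide $[0,t]$ at the arrival times, and consider the piece starting at $T$. On it $\Delta_s\le C(\Delta_T+G_t)$ by (\ref{gap}). If one process is at zero at time $s$ and $\Delta_s\le c$, the other joins it within time $\Delta_s/c$. If $\Delta_s>c$, then $t\le\Delta_s/c$. Hence the integral of $j$ over this piece is at most
$$\min\{t,\ C(\Delta_T+G_t)\}.$$
On the first piece $\Delta_0=0$, and $j$ vanishes unless $0<Y_0\le\|\alpha\|_\infty t$. We use the bound $t$ after a bad arrival and the other bound after a good one. By (\ref{badgood}),
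$$\int_0^t\E j_s\,ds\le C\mu_0\big((0,\|\alpha\|_\infty t]\big)G_t+CtG_t+C\int_0^t\E\Delta_s\,ds .$$
Together with (\ref{DG}), this yields
$$G_t\le C\big[\mu_0\big((0,\|\alpha\|_\infty t]\big)+t\big]G_t .$$
The bracket tends to $0$ with $t$, so $G_t=0$ for small $t$.

In all cases the flows agree on an initial interval. The set $\{t:\mu_t=\mu'_t\}$ is closed, and the argument can be restarted at each of its points. This proves (i).

{\it Step 4: existence.} Let $Y^n$ solve (\ref{MV}) with the arguments $(\mu,p)$ of the coefficients taken at the earlier time $(t-1/n)^+$. It is constructed interval by interval as in Step 2. Its laws $\mu^n_t$ have locally bounded second moments and are $W_1$-Lipschitz in $t$, uniformly in $n$. Along a subsequence they converge in $W_1$, locally uniformly, to a path $(\mu_t)$. Put $p^n_t=\mu_t^n(\{0\})$.

In case (B), fix $T$. For small $\delta$, the process $Y^n$ spends at most time $C\delta$ in $(0,\delta)$ between consecutive arrivals before $T$. With $f_\delta(y)=(1-y/\delta)^+$, we get
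$$\int_0^T|\la f_\delta,\mu^n_t\ra-p^n_t|\,dt\le C\delta .$$
Letting $n\to\infty$ and then $\delta\to0$, we see that $p^n_t\to\mu_t(\{0\})$ in $L^1(0,T)$. The delayed functions have the same limit. In case (A) the delay in $p$ has no effect. Thus in both cases $\mu^n$ satisfies (\ref{forward}), for $f\in C_c^1(\R_+)$, up to an error that tends to $0$ in $L^1_{loc}$.

Along a further subsequence, $dt\,\delta_{(0,p^n_t,l_t)}$ converges to some $dt\,\kappa_t$ with $\bar\kappa_t=\delta_{l_t}$. Since $\limsup_np^n_t\le\mu_t(\{0\})$ and $\sM f$ is $W_1$-continuous, $(\mu_t)$ is a relaxed flow. By Step 2 it is the law of a solution of (\ref{MV}). By (\ref{forward}) and (i) this law is unique, and the law determines $Y$ pathwise. Finally, (i) shows that the whole sequence $\mu^n$ converges. Each $\mu^n_t$ is a Borel nonanticipative function of the data, and so is the limit.
\end{proof}

\subsection{The control problem and an It\^o formula}

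Let $\sU_{ad}$ be the set of $\mathbb F$-predictable $\LL$-valued processes. Given $\bx\in\sD$ and $l\in\sU_{ad}$, we solve (\ref{X}), obtain $(\mu_t)$ from Theorem \ref{state}, and then solve (\ref{Q}) from one arrival to the next. The resulting process $\bX$ has the flow property, by uniqueness. Uniformly in $\bx$ and $l$,
\begin{equation}\label{small}
\E\big[|X_t-x|^2+|Q_t-q|^2\big]\le Ct,\qquad W_2(\mu_t,\mu)^2\le Ct,\qquad t\le1 .
\end{equation}
The value function of the representative seller is
\begin{equation}\label{value}
v(\bx):=\sup_{l\in\sU_{ad}}\E\int_0^\infty e^{-\rho t}L(\bX_t,\theta_t)\,dt .
\end{equation}

For a test function $\f$ we define the following functions of $(\bx,\theta)$:
\begin{align*}
\sG\f&:=b\,\partial_x\f+\tfrac12\sigma^2\partial^2_{xx}\f+(\alpha+\iota\alpha^-)\partial_q\f+\sM f_{\f,\bx},\\
\sI\f&:=\gamma[\f(x,\cdot,\mu)],\qquad\qquad \sJ\f:=\sG\f+\sI\f-\Lambda\f .
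\end{align*}
They are continuous, and $|\sG\f|+|\sJ\f|\le C_\f(1+\la y,\mu\ra)$. If $\f$ is tame, they are bounded and $W_1$-continuous. The same is true of $\sI(\chi\circ\zeta)$ when $\zeta$ is tame and $\chi$ is bounded and continuous. By (\ref{ode}), (\ref{forward}) and the finite-dimensional It\^o formula,
\begin{equation}\label{Ito}
\E\f(\bX_t)=\f(\bx)+\E\int_0^t\sJ\f(\bX_s,\theta_s)\,ds .
\end{equation}

\section{Dynamic programming and the HJB equation}

Write $H_\f:=\sJ\f+L$. The HJB equation of problem (\ref{value}) is
\begin{equation}\label{HJB}
\rho v(\bx)=\max_{l\in\LL}H_v\big(\bx,\1_{\{q=0\}},\mu(\{0\}),l\big),\qquad\bx\in\sD .
\end{equation}
The limit points of $(\1_{\{q'=0\}},\mu'(\{0\}))$ as $\bx'\to\bx$ form the set
$$B(\bx):=\{(\iota,p)\in\{0,1\}\times[0,1]:\ \iota\le\1_{\{q=0\}},\ p\le\mu(\{0\})\}.$$
The graph of $B$ is $W_1$-closed. We use the envelopes of Ishii \cite{Ish}, taken separately for each quote.

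\begin{defn}\label{def:visc}
A bounded usc function $u$ is a {\rm viscosity subsolution} of (\ref{HJB}) if
\begin{equation}\label{sub}
\rho u(\bx)\le\max_{l\in\LL}\ \max_{(\iota,p)\in B(\bx)}H_\f(\bx,\iota,p,l)
\end{equation}
whenever $\f$ is a test function and $u-\f$ has a global maximum at $\bx$. A bounded lsc function $w$ is a {\rm viscosity supersolution} if
\begin{equation}\label{super}
\rho w(\bx)\ge\max_{l\in\LL}\ \min_{(\iota,p)\in B(\bx)}H_\f(\bx,\iota,p,l)
\end{equation}
whenever $w-\f$ has a global minimum at $\bx$. A {\rm viscosity solution} is a function that is both.
\end{defn}

\begin{rem}
(i) Inequality (\ref{super}) is weaker than the one obtained from the lsc envelope of the whole Hamiltonian. So the comparison principle below also applies to that more usual notion.

(ii) In the setting of Remark \ref{rem:MN}-(i), $\sJ$ with $(\iota,p)=(0,0)$ is the operator of \cite{MN}, with the buy-order terms truncated at zero and signed as It\^o's formula requires. In case (A), for $(\iota,p)\in B(\bx)$,
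$$H_\f(\bx,\iota,p,l)=H_\f(\bx,0,0,l)+\alpha_0^-\big[\iota\,\partial_q\f(\bx)+p\,\partial_\mu\f(\bx,0)\big].$$
The definition thus contains weak Neumann conditions in both $q$ and $\mu$. They disappear where $\alpha_0\ge0$.
\end{rem}

For a constant quote $l\in\LL$ and a bounded Borel function $g$, put
$$T^l_tg(\bx):=\E\Big[\int_0^te^{-\rho s}L(\bX_s,\theta_s)ds+e^{-\rho t}g(\bX_t)\Big].$$
By the flow property, $T^l$ is a monotone semigroup on the bounded Borel functions. Fix finite sets $\LL_1\subset\LL_2\subset\cdots$ whose union is dense in $\LL$. Following Nisio \cite{Nis}, let $v_n$ be the fixed point of the contraction $g\mapsto\max_{l\in\LL_n}T^l_{2^{-n}}g$. It is the payoff of the admissible control that selects a maximizing quote at each time $k2^{-n}$ and keeps it until the next such time. Hence
$$v_n\le v,\qquad \underline v:=\liminf_nv_n\le v .$$

\begin{prop}\label{exist}
Under Assumptions \ref{A1} and \ref{A2}, $v^*$ is a viscosity subsolution and $\underline v_*$ is a viscosity supersolution of (\ref{HJB}).
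\end{prop}

\begin{proof}
A control is a nonanticipative functional of $(W,\mathcal N)$. Freezing the noise up to time $t$ turns it into an admissible control for the shifted noise (cf.\ \cite{CTT}). The independence of increments and the flow property therefore give
\begin{equation}\label{DP1}
v(\bx)\le\sup_{l\in\sU_{ad}}\E\Big[\int_0^te^{-\rho s}L(\bX_s,\theta_s)ds+e^{-\rho t}v^*(\bX_t)\Big].
\end{equation}
Next, iterating $v_n\ge T^l_{2^{-n}}v_n$ and using Fatou's lemma, we obtain
\begin{equation}\label{DP2}
\underline v\ge T^l_t\underline v\qquad\text{for dyadic }t>0\text{ and }l\in\textstyle\bigcup_n\LL_n .
\end{equation}

Let $v^*-\f$ have a global maximum at $\bx$; we may assume that it equals $0$. Choose $\bx_k\to\bx$ with $v(\bx_k)\to v^*(\bx)$, and dyadic $t_k\downarrow0$ with $(v-\f)(\bx_k)=o(t_k)$. Apply (\ref{DP1}) at $\bx_k$, replace $v^*$ by $\f$, and use (\ref{Ito}). This gives
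\begin{equation}\label{avg}
\rho\f(\bx)\le\sup_{l\in\sU_{ad}}\frac1{t_k}\E\int_0^{t_k}H_\f(\bX_s,\theta_s)ds+o(1),\qquad\bX_0=\bx_k .
\end{equation}
The right side of (\ref{sub}) is usc in $\bx$, is bounded along these trajectories, and dominates the integrand for a.e.\ $s$. So (\ref{small}) yields (\ref{sub}).

At a minimum of $\underline v_*-\f$, (\ref{DP2}) gives in the same way the reverse of (\ref{avg}) for each constant quote $l\in\bigcup_n\LL_n$. The function $\min_{B(\bx)}H_\f(\bx,\cdot,\cdot,l)$ is lsc in $\bx$ and continuous in $l$, so (\ref{super}) follows.
\end{proof}

\section{A comparison principle}

Assumptions \ref{A1} and \ref{A2} are in force throughout this section. Put $\beta:=\rho+\Lambda$ and
$$\Gamma(\bx):=\Gamma_0+\sqrt{1+x^2}+q+\la y^2,\mu\ra .$$
This is a test function with $W_1$-compact sublevel sets. Since $\la y,\mu\ra^2\le\la y^2,\mu\ra$, we can fix the constant $\Gamma_0>0$ so large that
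\begin{equation}\label{Gamma}
|\sG\Gamma|+|\sJ\Gamma|\le\tfrac\rho2\Gamma .
\end{equation}

\subsection{The coupled system}

We consider two copies of the state with the same price noise and the same quote. Let
$$S:=\{(\bx,\theta,\bx',\theta'):\ (\iota,p)\in B(\bx),\ (\iota',p')\in B(\bx'),\ l=l'\}.$$
In this subsection $\sD$ and $S$ carry the $W_1$-topology. Let $S_0\subset S$ be the subset where $\bx=\bx'$ in case (A), and where $(\bx,\theta)=(\bx',\theta')$ in case (B). Write $\bz=(\bx,\bx')$, $\hGa(\bz)=\Gamma(\bx)+\Gamma(\bx')$, and
$$\hG\Psi:=\sG[\Psi(\cdot,\bx')](\bx,\theta)+\sG[\Psi(\bx,\cdot)](\bx',\theta')+\sigma(x)\sigma(x')\partial^2_{xx'}\Psi .$$
In the coordinates $(\zeta(\bx),\zeta(\bx'))$ this is a degenerate elliptic differential operator, whose second order part involves only $(x,x')$. The jumps of the representative seller are not included; they are treated in \S5.3.

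\begin{lem}\label{diag}
Let $\bz_0=(\bx_0,\bx_0)$. Let $\pi$ be a probability measure on $S$ such that $\int\hGa d\pi<\infty$ and
\begin{equation}\label{occ}
\int(\beta\Psi-\hG\Psi)\,d\pi=\beta\Psi(\bz_0)\qquad\text{for all tame }\Psi .
\end{equation}
Then $\pi(S_0)=1$.
\end{lem}

\begin{proof}
Fix a countable set of functions $f\in C_c^\infty(\R_+)$ that is dense in $C^1_c(\R_+)$ for the $C^1$ norm. Let $\mathscr E$ be the algebra over $\mathbb Q$ generated by
$$\tanh x,\quad\tanh x',\quad\psi_*:=\frac{(x-x')^2}{1+(x-x')^2},\quad f(q),\quad f(q'),\quad\la f,\mu\ra,\quad\la f,\mu'\ra .$$
Enumerate it as $\psi_1,\psi_2,\dots$.

{\it Step 1: Markov chains.} Fix $n>\beta$, and put $\delta=1/n$ and $\vec\psi=(\hGa,\psi_1,\dots,\psi_n)$. Let $\Phi$ be smooth and convex with bounded first and second derivatives. Then (\ref{occ}) also holds for $\Psi=\Phi(\vec\psi)$. Indeed, compose each of $\sqrt{1+x^2}$, $q$, $y^2$ in the definition of $\Gamma$ with a smooth bounded cutoff that is the identity on $[0,R]$ and has first and second derivatives bounded by $1$. The resulting $\Psi_R$ are tame, and $|\Psi_R|+|\hG\Psi_R|\le C\hGa$ by (\ref{Mbound}). Dominated convergence applies as $R\to\infty$.

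By convexity and the chain rule,
$$\Phi(\vec\psi-\delta\hG\vec\psi)\ge\Phi(\vec\psi)-\delta D\Phi(\vec\psi)\cdot\hG\vec\psi\ge\Phi(\vec\psi)-\delta\hG[\Phi(\vec\psi)].$$
Let $m:=(1-\beta\delta)\pi_\bz+\beta\delta\,\delta_{\bz_0}$, where $\pi_\bz$ is the marginal of $\pi$ on $\sD^2$. Integrating and using (\ref{occ}), we get
$$\int\Phi(\vec\psi-\delta\hG\vec\psi)d\pi\ge\int\Phi(\vec\psi)dm .$$
Take the pair $(V,V')$ that (T2) provides for these two laws. Given $\bz$, draw $V'$ conditionally on $V=\vec\psi(\bz)$, and then draw a point of $S$ from $\pi$ conditioned on $\vec\psi-\delta\hG\vec\psi=V'$. This defines a kernel $P$ from $\sD^2$ to $S$ with
\begin{equation}\label{kernel}
mP=\pi,\qquad P(\vec\psi-\delta\hG\vec\psi)=\vec\psi\quad m\text{-a.e.}
\end{equation}
Let $Z_0=\bz_0$. For $k\ge1$ draw $\Sigma_k$ from $P(Z_{k-1},\cdot)$, and let $Z_k$ be its component in $\sD^2$. Iterating the identity $\pi=mP$ gives
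\begin{equation}\label{geom}
\pi=\sum_{k\ge1}\beta\delta(1-\beta\delta)^{k-1}\,\P_{\Sigma_k}.
\end{equation}
In particular $\P_{Z_k}\ll m$ for all $k\ge0$. By (\ref{kernel}), $\vec\psi(Z_k)-\delta\sum_{i=1}^k\hG\vec\psi(\Sigma_i)$ is a martingale.

{\it Step 2: the limit.} Put $Z^n_t=Z_{\lfloor nt\rfloor}$, and let $\kappa^n_t$ be the Dirac mass at the $(\theta,\theta')$-component of $\Sigma_{\lfloor nt\rfloor\vee1}$. By (\ref{Gamma}), $(1-\rho\delta/2)^k\hGa(Z_k)$ is a nonnegative supermartingale. Hence
$$\P\Big(\sup_{t\le T}\hGa(Z^n_t)>R\Big)\le C_T/R,$$
which is compact containment. Let $\psi\in\mathscr E$, and let $n$ be so large that $\psi$ and $\psi^2$ are components of $\vec\psi$. For a bounded stopping time $\tau$, the two martingales and the identity $(a'-a)^2=(a'^2-a^2)-2a(a'-a)$ give
$$\E|\psi(Z^n_{\tau+s})-\psi(Z^n_\tau)|^2\le C(s+\delta).$$
By Aldous' criterion and (T3), $(Z^n)$ is tight. Along a subsequence, $(Z^n,dt\,\kappa^n_t)$ converges in law to a pair $(Z,dt\,\kappa_t)$, where $Z=(X,Q,\mu,X',Q',\mu')$ is c\`adl\`ag, starts at $\bz_0$, and $\hGa(Z)$ is locally bounded. For $\psi\in\mathscr E$ the function $\hG\psi$ is bounded and continuous. Therefore
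$$M^\psi_t:=\psi(Z_t)-\psi(\bz_0)-\int_0^t\!\!\int\hG\psi(Z_s,\cdot)\,d\kappa_s\,ds$$
is a martingale, and (\ref{geom}) becomes
\begin{equation}\label{occ2}
\pi=\E\int_0^\infty\beta e^{-\beta t}\,\delta_{Z_t}\otimes\kappa_t\,dt .
\end{equation}
In particular, almost surely $\delta_{Z_t}\otimes\kappa_t$ is carried by $S$ for a.e.\ $t$.

{\it Step 3: identification.} Since $b,\sigma$ are bounded and Lipschitz, $\hG\psi_*\le C\psi_*$. Gronwall's inequality gives $X=X'$. If $\psi$ is one of $f(q),f(q'),\la f,\mu\ra,\la f,\mu'\ra$, then $\hG\psi^2=2\psi\hG\psi$. Applying It\^o's formula to $\psi(Z)^2$, we find $\E[M^\psi]_t=0$, and so $M^\psi=0$.

It follows that almost surely $(\mu_t)$ and $(\mu'_t)$ are relaxed flows with the same initial law, price path and quote marginals. By Theorem \ref{state}-(i) they coincide, and in case (B) we also have $p=p'=\mu_t(\{0\})$ $\kappa_t$-a.s. Moreover,
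$$\dot Q_t=\int(\alpha+\iota\alpha^-)\,d\kappa_t,\qquad \iota\le\1_{\{Q_t=0\}},$$
and likewise for $Q'$. Thus $Q$ and $Q'$ solve the reflected equation with the same Lipschitz drift $\alpha^t$, and $Q=Q'$.

Finally, $\dot Q_t=0$ for a.e.\ $t$ with $Q_t=0$. If $\alpha_0<0$, this forces $\iota=1$ $\kappa_t$-a.s.\ at such times. If $\alpha_0>0$, such times form a null set. The same applies to $\iota'$, so in case (B) we have $\iota=\iota'=\1_{\{Q_t=0\}}$. Now (\ref{occ2}) shows that $\pi(S_0)=1$.
\end{proof}

The next result supplies the penalization.

\begin{prop}\label{Lyap}
Let $g$ be bounded and $W_1$-continuous on $S$, with $g\le0$ on $S_0$. For all $\bx_0\in\sD$ and $\e>0$ there is a tame $\Psi$ such that $\Psi(\bx_0,\bx_0)=0$ and
$$\hG\Psi+g\le\beta\Psi+\e\hGa\qquad\text{on }S .$$
\end{prop}

\begin{proof}
For tame $\Psi$ and a probability measure $\pi$ on $S$, put
$$\Xi(\Psi,\pi):=\beta\Psi(\bx_0,\bx_0)+\int(\hG\Psi-\beta\Psi+g-\e\hGa)\,d\pi .$$
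The set $\{\pi:\Xi(\Psi,\pi)\ge0\}$ is weakly closed, because the integrand is usc and bounded above. It is tight, because $\int\hGa d\pi$ is bounded on it. Hence it is compact.

Suppose that some $\pi$ belongs to all these sets. Replacing $\Psi$ by $t\Psi$, $t\in\R$, we see that $\pi$ satisfies (\ref{occ}). Lemma \ref{diag} then gives $\Xi(0,\pi)<0$, a contradiction. So finitely many of the sets, say those of $\Psi_1,\dots,\Psi_k$, have empty intersection.

This means that the convex set $\{(\Xi(\Psi_i,\pi))_{i\le k}:\int\hGa d\pi<\infty\}$ does not meet $\R^k_+$. By separation there are $c_i\ge0$ with sum $1$ such that $\Psi:=\sum c_i\Psi_i$ satisfies $\Xi(\Psi,\pi)\le0$ for all such $\pi$. Take for $\pi$ the Dirac masses, and subtract the constant $\Psi(\bx_0,\bx_0)$ from $\Psi$.
\end{proof}

\subsection{Reduction to finite dimensions}

Let $u$ be a subsolution and $\e>0$. Denote by $U$ the $W_1$-usc envelope of $u-\e\Gamma$. Since $U\le\|u\|_\infty-\e\Gamma$, its superlevel sets are $W_1$-compact. For a tame $\zeta$ and $R>0$, define
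\begin{equation}\label{proj}
V(\xi):=(-R)\vee\sup\{U(\bx):\zeta(\bx)=\xi\},\qquad\xi\in\R^{n+2}.
\end{equation}
For $c>-R$ the set $\{V\ge c\}=\zeta(\{U\ge c\})$ is compact, so $V$ is bounded and usc. We write $\sG[P,N]$ for the expression $\sG(\Phi\circ\zeta)$ with $D\Phi$ and $D^2\Phi$ replaced by a vector $P$ and a matrix $N$.

\begin{lem}\label{jet}
Let $\chi\ge V$ be bounded and Lipschitz. If $V(\xi)>-R$ and $(P,N)\in\bar J^{2,+}V(\xi)$, then there are $\bx$ with $\zeta(\bx)=\xi$ and $\theta\in B(\bx)\times\LL$ such that
\begin{equation}\label{jetineq}
\beta V(\xi)+\tfrac{\rho\e}2\Gamma(\bx)\le\big(\sG[P,N]+\sI(\chi\circ\zeta)+L\big)(\bx,\theta).
\end{equation}
\end{lem}

\begin{proof}
Inequality (\ref{jetineq}) bounds $\Gamma(\bx)$ in terms of $(P,N)$. Its right side is $W_1$-continuous, $\Gamma$ is $W_1$-lsc, and $B$ has a closed graph. The conclusion is therefore stable under limits. So we may assume that $(P,N)\in J^{2,+}V(\xi)$, and it suffices to prove (\ref{jetineq}) up to an error $C\eta$ for every $\eta>0$.

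The quadratic polynomial with value $V(\xi)$, gradient $P$ and Hessian $N+\eta I$ at $\xi$ lies strictly above $V$ and below $\chi+\eta$ on a small punctured ball. Glue it, by a cutoff in that ball, to a mollification of $\chi+\eta/2$ that lies between $\chi+\eta/4$ and $\chi+\eta$. We obtain $\Phi\in C^2_b$ with $V\le\Phi\le\chi+\eta$, and $V=\Phi$ only at $\xi$. Put $\f=\Phi\circ\zeta$ and $F=u-\e\Gamma-\f$. As $\f$ is $W_1$-continuous, $\sup F=\sup(U-\f)=0$.

By Lemma \ref{var} there are $\vartheta_k$, with $0\le\vartheta_k\le y^2/k$ and $\|\vartheta_k\|_\sC\le2/k$, such that $F-\la\vartheta_k,\cdot\ra$ has a maximum point $\bx_k$. Comparing with any fixed point of $\sD$, we see that $F(\bx_k)\to0$. In particular $\Gamma(\bx_k)$ is bounded. Use (\ref{sub}) with the test function $\f+\e\Gamma+\la\vartheta_k,\cdot\ra$. By (\ref{Gamma}) and (\ref{Mbound}), there is $\theta_k\in B(\bx_k)\times\LL$ with
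$$\rho(u-\e\Gamma)(\bx_k)+\tfrac{\rho\e}2\Gamma(\bx_k)\le(\sG\f+\sI\f-\Lambda\f+L)(\bx_k,\theta_k)+o(1).$$
Let $(\bx,\theta)$ be a $W_1$-limit point of $(\bx_k,\theta_k)$. Along the corresponding subsequence $(u-\e\Gamma)(\bx_k)\to\f(\bx)$, so $U(\bx)\ge\f(\bx)$. This forces $\zeta(\bx)=\xi$ and $\f(\bx)=V(\xi)$. Passing to the limit and using $\sI\f\le\sI(\chi\circ\zeta)+\Lambda\eta$, we obtain (\ref{jetineq}) up to $C\eta$.
\end{proof}

\subsection{The comparison theorem}

\begin{thm}\label{comp}
Let Assumptions \ref{A1} and \ref{A2} hold. If $u$ is a viscosity subsolution and $w$ is a viscosity supersolution of (\ref{HJB}), then $u\le w$ on $\sD$.
\end{thm}

\begin{proof}
Fix $\e>0$, and let $U,U'$ be the $W_1$-usc envelopes of $u-\e\Gamma$ and $-w-\e\Gamma$. The function $U+U'$ attains its maximum $M$ at some $\bx_0$. It suffices to show that $M\le0$, because then $u-w\le2\e\Gamma$ and $\e$ is arbitrary. Fix $\eta>0$.

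{\it Step 1: continuous majorants.} Take a sequence $(f_i)\subset C^1_b$ that separates measures, and let $\zeta_n$ be the map (\ref{test}) built from its first $n$ terms. Put
$$\chi_n(\xi):=(-n)\vee\sup_{\by\in\sD}\big[U(\by)-n|\zeta_n(\by)-\xi|\big],$$
and define $\chi'_n$ from $U'$ in the same way. These functions are bounded and Lipschitz, and $\chi_n\circ\zeta_n\ge U$, $\chi_n'\circ\zeta_n\ge U'$. We claim that $\chi_n+\chi'_n\le M+\eta$ for large $n$. Otherwise, since $U$ and $U'$ are bounded above, for infinitely many $n$ there are $\by_n,\by'_n$ with
$$U(\by_n)+U'(\by'_n)-n|\zeta_n(\by_n)-\zeta_n(\by'_n)|>M+\eta .$$
These points lie in a $W_1$-compact set, and along a subsequence they have a common $W_1$-limit. At that limit $U+U'\ge M+\eta$, which is impossible. Fix such an $n$, and drop it from the notation.

{\it Step 2: the penalization.} Define on $S$
$$g:=\big(\sI(\chi\circ\zeta)+L\big)(\bx,\theta)+\big(\sI(\chi'\circ\zeta)-L\big)(\bx',\theta')-\Lambda(M+\eta).$$
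On $S_0$ the two jump kernels coincide, and so do the two rewards. Hence $g\le0$ there. Proposition \ref{Lyap} gives a tame $\Psi$ with $\Psi(\bx_0,\bx_0)=0$ and
\begin{equation}\label{pen}
\hG\Psi+g\le\beta\Psi+\tfrac{\rho\e}2\hGa\qquad\text{on }S .
\end{equation}
Adding coordinates to $\zeta$, on which $\chi$ and $\chi'$ do not depend, we may write $\Psi=\Phi(\zeta(\bx),\zeta(\bx'))$ with $\Phi\in C_b^2$.

{\it Step 3: doubling the variables.} Define $V,V'$ from $U,U'$ by (\ref{proj}). For $R$ large we have $V\le\chi$ and $V'\le\chi'$, and $V(\xi)+V'(\xi')-\Phi(\xi,\xi')$ attains its maximum at a point where $V(\xi),V'(\xi')>-R$. This maximum is at least $M$. Take $N,N'$ from (T4).

Lemma \ref{jet}, applied to $(D_\xi\Phi,N)$, gives $\bx$ and $\theta=(\iota,p,l)$. By (\ref{super}), $-w$ is a subsolution of the equation with the single quote $l$ and the reward $-L$. Lemma \ref{jet}, applied to that equation and to $(D_{\xi'}\Phi,N')$, gives $\bx'$ and $\theta'$ with $(\bx,\theta,\bx',\theta')\in S$. We add the two inequalities (\ref{jetineq}). We then evaluate the matrix inequality of (T4) on the vector with entries $\sigma(x),\sigma(x')$ in the two price coordinates and zeros elsewhere. This yields
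$$\beta\big(V(\xi)+V'(\xi')\big)+\tfrac{\rho\e}2\hGa\le\hG\Psi+g+\Lambda(M+\eta)+\eta\|\sigma\|_\infty^2 .$$
By (\ref{pen}),
$$\beta M\le\beta\big(V(\xi)+V'(\xi')-\Phi(\xi,\xi')\big)\le\Lambda M+\eta(\Lambda+\|\sigma\|^2_\infty).$$
Since $\beta-\Lambda=\rho>0$ and $\eta$ is arbitrary, $M\le0$.
\end{proof}

\section{The value function as the unique viscosity solution}

We can now prove the main result of the paper.

\begin{thm}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold.

{\rm(i)} The value function $v$ in (\ref{value}) is continuous, and it is the only bounded viscosity solution of (\ref{HJB}). Every subsolution lies below $v$, and every supersolution lies above $v$.

{\rm(ii)} We have $v_n\to v$ pointwise. In particular, piecewise constant controls with values in any given dense subset of $\LL$ yield the same value. For all $t>0$,
$$v(\bx)=\sup_{l\in\sU_{ad}}\E\Big[\int_0^te^{-\rho s}L(\bX_s,\theta_s)ds+e^{-\rho t}v(\bX_t)\Big].$$

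{\rm(iii)} If $\alpha_0<0$ everywhere, then $v$ satisfies (\ref{sub}) and (\ref{super}) with $B(\bx)$ replaced by the single point $(\1_{\{q=0\}},\mu(\{0\}))$, that is, with the discontinuous Hamiltonian itself. If $\alpha_0\ge0$ everywhere, the same holds with the single point $(0,0)$.
\end{thm}

\begin{proof}
(i) Proposition \ref{exist} and Theorem \ref{comp} give
$$v^*\le\underline v_*\le\underline v\le v\le v^* .$$
So these functions coincide, and $v$ is a continuous viscosity solution. The remaining claims follow from Theorem \ref{comp}.

(ii) Since $v_n\le v=\liminf_nv_n$, we have $v_n\to v$. The inequality ``$\le$'' is (\ref{DP1}). For the converse, follow an arbitrary control up to time $t$, and afterwards the feedback rule that realizes $v_n$. Then let $n\to\infty$.

(iii) As $v=\underline v$ is continuous, we may take $\bx_k=\bx$ in (\ref{avg}) and in its reverse. If $\alpha_0<0$, zero is absorbing between arrivals. For small $s$, uniformly in the control,
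$$|\mu_s(\{0\})-\mu(\{0\})|\le\Lambda s+\mu\big((0,\|\alpha\|_\infty s]\big),\qquad
\P\big(\1_{\{Q_s=0\}}\ne\1_{\{q=0\}}\big)\le\Lambda s .$$
Both bounds tend to zero, and the first claim follows from the continuity of $H_\f$. Suppose now that $\alpha_0\ge0$. In case (A), $H_\f(\bx,\cdot,\cdot,l)$ is constant on $B(\bx)$. In case (B), we have $Q_s>0$ and $\mu_s(\{0\})=0$ for a.e.\ $s$. In either case the second claim follows.
\end{proof}

For the coefficients of \cite{MN}, the theorem gives the viscosity inequalities without boundary terms at every point with $q>0$ and $\mu(\{0\})=0$. It gives them at all points when $\alpha_0\ge0$. This includes their basic model $a=\lambda\int h\,d\nu^s$ with nonnegative buy orders.

\section{Final remarks}

We close by examining three features of our formulation. The first is the sign condition (B). The failure of uniqueness for discontinuous Hamiltonians when trajectories can slide along an interface is known in finite dimensions \cite{BBC}, and the same mechanism operates here.

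\begin{prop}\label{sharp}
Let $b,\sigma,\alpha,\lambda,h,\rho$ satisfy Assumption \ref{A1}, and suppose that $\alpha_0=\alpha_0(l)$ depends on the quote only. Then the conclusion of Theorem \ref{comp} holds for every bounded $W_1$-continuous reward $L(\bx,\theta)$ if and only if {\rm(B)} holds.
\end{prop}

\begin{proof}
Sufficiency is Theorem \ref{comp}. For necessity, let $\underline\alpha:=\min\alpha_0\le0\le\overline\alpha:=\max\alpha_0$. We use rewards $L=\iota k(l)$, and put
$$\mathcal H(s,\iota,l):=(\alpha_0(l)+\iota\alpha_0(l)^-)s+\iota k(l).$$

Let $c\ge0$ and $u=c\1_{\{q=0\}}$, and let $u-\f$ have a global maximum at $\bx$. Then $\f(\cdot,q,\cdot)$ is minimal at $(x,\mu)$. So the price terms of $\sJ\f$ are nonnegative, and $f_{\f,\bx}$ attains its minimum over $\R_+$ at $\mu$-a.e.\ point. The latter implies $\sM f_{\f,\bx}\ge0$ for $p=\mu(\{0\})$ and every $l$. Moreover $\sI\f-\Lambda\f\ge-\Lambda u(\bx)$. If $q>0$, then $\partial_q\f=0$ and (\ref{sub}) holds. Taking $s=\partial_q\f$ at $q=0$, we see that $u$ is a subsolution provided that
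$$\beta c\le\max_l\max_\iota\mathcal H(s,\iota,l)\quad\text{for all }s\in\R\quad(\text{only for }s\ge0\text{ if }c=0).$$
In the same way, $w=-c\1_{\{q=0\}}$ is a supersolution provided that
$$-\beta c\ge\max_l\min_\iota\mathcal H(s,\iota,l)\quad\text{for all }s\in\R\quad(\text{only for }s\le0\text{ if }c=0).$$

If $\underline\alpha=0$, these conditions hold for $k=1$, $u=\beta^{-1}\1_{\{q=0\}}$ and $w=0$. If $\overline\alpha=0$, they hold for $k=-1$, $u=0$ and $w=-\beta^{-1}\1_{\{q=0\}}$. If $\underline\alpha<0<\overline\alpha$, take $k=\alpha_0^+$. Then $w=0$ is a supersolution: choose $\iota=0$ when $\alpha_0(l)\ge0$, and $\iota=1$ otherwise. Also
$$\max_l\max_\iota\mathcal H\ge\max\{\overline\alpha(s+1),\underline\alpha s\}\ge\tfrac12\min\{\overline\alpha,-\underline\alpha\},$$
so $c\1_{\{q=0\}}$ is a subsolution for small $c>0$. In each case $u>w$ at $q=0$.
\end{proof}

Without (B), the value function itself may be discontinuous. For $\alpha=\lambda=0$ and $L=\iota$ it equals $\rho^{-1}\1_{\{q=0\}}$.

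The second feature is that the order sizes do not depend on $p$.

\begin{eg}
Let $\nu$ be a unit point mass, and take $\alpha=-1$, $\lambda=\iota/\max(p,\frac12)$ and $h=2(1-p)$. All our assumptions hold, except that $h$ depends on $p$. The constant path $\delta_0$ solves (\ref{forward}). So does
$$\mu_t=(1-\tfrac t2)\delta_0+\tfrac12\1_{(0,t)}(y)\,dy,\qquad t\le1 .$$
Indeed, the left side of (\ref{forward}) is $\frac12(f(t)-f(0))$, the drift contributes $-\frac12(f(t)-f(0))$, and the jumps contribute $f(t)-f(0)$. Hence the liquidity dynamics are not unique.
\end{eg}

The last feature is the conditioning in the definition of $\mu_t$.

\begin{eg}\label{eg:uncond}
In the notation of \cite{MN}, let $b=0$, and let $\sigma$ be smooth, positive on $(1,2)$ and zero elsewhere. Let $\nu^b=0$, let $\nu^s$ be a unit point mass, and put
$$m(\mu)=\int e^{iy}\mu(dy),\quad\lambda=1+|m(\mu)|^2,\quad h=2\pi,\quad c=\frac1{2\pi},\quad a=2\pi\lambda+\alpha,\quad\alpha(x)=2+\tanh x .$$
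Then $L=\lambda(\mu)$, nothing depends on $q$ or $l$, and there is no reflection. The assumptions of \cite{MN} hold for large $\rho$. Modulo $2\pi$, the liquidity at time $t$ is its initial value plus $\int_0^t\alpha(X_s)ds$. If $\mu_t$ is taken to be its {\it unconditional} law, the value function is therefore
$$\hat v(\bx)=\frac1\rho+|m(\mu)|^2g(x),\qquad g(x):=\int_0^\infty e^{-\rho t}\Big|\E\exp\Big(i\int_0^t\alpha(X^x_s)ds\Big)\Big|^2dt .$$
The function $g$ is continuous, and equals $1/\rho$ outside $(1,2)$. On $(1,2)$ it is strictly smaller, since otherwise $\alpha(X^x)$, and hence $X^x$, would be deterministic. Let $\bar x$ minimize $g$, and put $\f=1/\rho+g(\bar x)|m(\mu)|^2$. Then $\hat v-\f\ge0$, with equality at $\bar\bx=(\bar x,1,\delta_1)$. Neither translations nor jumps of size $2\pi$ change $|m|$, so $\sJ\f=0$. Thus
$$(\rho\f-\sJ\f-L)(\bar\bx)=\rho g(\bar x)-1<0 .$$
To make the minimum strict, subtract from $\f$ a small multiple of $\psi(x-\bar x)+\psi(q-1)+\la\psi(\cdot-1),\mu\ra$, where $\psi(s)=s^2/(1+s^2)$. The strict inequality persists. So $\hat v$ is not a supersolution, either in the sense of \cite{MN} or in that of Definition \ref{def:visc}. The unique solution is $v=\lambda(\mu)/\rho$. Neither function vanishes at $q=0$.
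\end{eg}

\end{document}
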